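\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cc}[1]{\mathcal{#1}}

\begin{document}
\title[Nash Equilibria Far from Price-Taking]{Nash Equilibria Far from Price-Taking in Large Noisy Games: Linear Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon linear-quadratic-Gaussian games in which $N$ identical players observe their own states and a signal of population averages with nondegenerate noise. We ask whether Nash equilibria approach price-taking, formalized by Arslan and Y\"uksel as subjective equilibrium under beliefs of exogenous uncertainty (SEBEU). We give one three-stage game that has a unique SEBEU and, for every large $N$, symmetric pure Nash equilibria of arbitrarily large cost. Appending it to a game without private shocks, whose signal responds to every direction of the average decision, yields a finite-horizon folk theorem: for large $N$, any common deterministic plan is played in equilibrium at arbitrarily small extra cost. Conversely, under the unique solvability condition for SEBEU, every Nash equilibrium with a finite moment of order above two is within $\cc O(\Psi/N)$ of the SEBEU in $L^1$, where $\Psi$ is an $x^2\sqrt{\log x}$ moment of its outcome. The factor $\sqrt{\log x}$ cannot be replaced by one of smaller order.
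\end{abstract}
\maketitle

\section{Introduction}

This paper concerns a discrete-time linear-quadratic-Gaussian (LQG) game among many identical players. Each player controls and observes a state of his own. The players interact only through environment variables, such as prices, which are noisy outputs of a linear system driven by population averages. These variables become public after one stage, and nothing else about the other players is observed.

Arslan and Y\"uksel \cite{AY1,AY2} proposed that players in such games treat the environment variables as exogenous. If every player optimizes under this belief, and the believed distribution is the true one, the result is a \emph{subjective equilibrium under beliefs of exogenous uncertainty (SEBEU)}. For LQG models they construct an SEBEU from a Kalman filter, provided certain linear equations are uniquely solvable. They also point out how little is known about the Nash equilibria of these models, where players can signal and need not use linear strategies.

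Price-taking can be justified in two ways. One, raised at the end of \cite{AY2}, is to show that an SEBEU is an approximate Nash equilibrium; see \cite{HY} for results of this kind in mean-field games. The other is to show that every Nash equilibrium of a large game is close to an SEBEU. It is the second that makes price-taking a prediction about rational players, and it is our subject.

There are good reasons to expect a positive answer. Trigger strategies can prevent convergence when the population is observed exactly \cite{DGG}, but the anti-folk theorems of Green \cite{Green} and Sabourian \cite{Sab} show that aggregate noise disables them in large games. Extensions and quantitative versions appear in \cite{FLP,AS,PRU}, and \cite{SW} bounds incentives by the informativeness of the signals. Lacker \cite{Lacker} shows that limits of closed-loop Nash equilibria of nondegenerate diffusion games are weak mean-field equilibria. These results assume bounded payoffs. For LQG games with asymmetric information, Ba\c{s}ar \cite{Basar} obtains uniqueness and linearity when observations are shared with one step of delay. When actions convey private information, \cite{VA,Bab} analyze linear equilibria without excluding others. To our knowledge, no earlier result determines whether the Nash equilibria of the present model must approach its SEBEU.

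{\bf Contributions.}
We show that they need not, and we find the moment condition that decides the matter. The horizon is finite, the signal noise is nondegenerate, and the model does not vary with the number $N$ of players.

Theorem~\ref{thm:main} gives a three-stage game with scalar decisions and positive definite costs. Its SEBEU is unique, and is also a Nash equilibrium that is best for everyone. Yet for every large $N$ the game has symmetric pure Nash equilibria of arbitrarily large cost. The players' own dynamics in this game are noiseless, and their independent initial states serve only as randomization devices. The equilibrium strategies are quantized, like those in Witsenhausen's team problem \cite{Wit}, and their local incentives come from signal jamming as in \cite{Holm}. That private histories can create new equilibria over a finite horizon was shown for repeated games in \cite{MMS}.

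Theorem~\ref{thm:folk} appends these three stages to any model without private shocks whose signal responds to every direction of the current average decision. For large $N$, any common deterministic plan of that model is then played exactly in a Nash equilibrium, at arbitrarily small extra cost. The proof combines Theorem~\ref{thm:main} with terminal punishments \cite{BK} and Mirrlees' tail test \cite{Mir}. In particular, arbitrarily many Cournot firms can be made to collude, with uniformly bounded second moments.

Theorem~\ref{thm:conv} applies to every model satisfying the solvability condition of \cite{AY2}, with private shocks allowed. Any Nash equilibrium with a finite moment of order above two is within $\cc O(\Psi/N)$ of the SEBEU in $L^1$, where $\Psi$ is an $x^2\sqrt{\log x}$ moment of the outcome. No linearity, symmetry or continuity of strategies is required. Corollary~\ref{cor:sharp} shows that the bound is attained up to a constant and that $\sqrt{\log x}$ is the exact order needed.

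{\bf Notation.} A bar denotes the average over the $N$ players, a prime the transpose, and $|\cdot|$ the Euclidean norm; $|x|_Q^2:=x'Qx$; $\|\cdot\|_q$ is the $L^q$ norm; $x_+:=\max\{x,0\}$. For a sequence $v$ indexed by time, $v_{<t}:=(v_k)_{k<t}$, and similarly for other ranges and for block matrices. The letter $C$ denotes constants that do not depend on $N$ and may change from line to line.

\section{Subjective equilibria and Nash equilibria}
\subsection{Model and definitions}

There are $N$ decision makers, DM$^1,\dots,$DM$^N$, and the stages are $t=0,\dots,T-1$. The state of DM$^i$, the state of the environment and the environment variables obey
\begin{align*}
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+C_ty_t+w^i_t,\\
x^0_{t+1}&=A^0_tx^0_t+B^1_t\bar u_t+B^2_t\bar x_t+w^0_t,\\
y_t&=D_tx^0_t+E^1_t\bar u_t+E^2_t\bar x_t+\xi_t .
\end{align*}
A strategy of DM$^i$ gives $u^i_t$ as a measurable function of $(x^i_{\le t},u^i_{<t},y_{<t})$. Its cost is the expectation of
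\[
c^i=\sum_{t<T}\Big(|x^i_t|^2_{Q_t}+|u^i_t|^2_{R_t}+2y_t'(K_tu^i_t+L_tx^i_t)\Big)+|x^i_T|^2_{Q_T},
\]
where $Q_t,R_t\succ0$. This is the model of \cite{AY2} with identical DMs of weight $1/N$, and with discounting absorbed into the matrices. We let dimensions vary with $t$; idle coordinates can be added to make them constant. The following is assumed throughout.

\begin{assum}\label{as:1}
The variables $x^i_0,w^i_t$ $(0\le i\le N)$ and $\xi_t$ are mutually independent and Gaussian, with $\mathrm{cov}[\xi_t]\succ0$. The other covariances may be singular. The law of $(x^i_0,w^i)$ is the same for all $i\ge1$. The laws and the matrices do not depend on $N$.
\end{assum}

\begin{defn}
Consider a joint strategy under which all decisions are square integrable.
\begin{itemize}
\item[(i)] It is an \emph{SEBEU} if each DM's strategy is optimal when $y$ is replaced by an exogenous process that has the same law and is independent of that DM's primitive variables.
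\item[(ii)] It is a \emph{Nash equilibrium} if no DM has a unilateral deviation whose expected cost is well defined and smaller.
\end{itemize}
\end{defn}

We write $u^i$ and $y$ for the vectors stacked over time, and measure the tails of a joint strategy by
\[
\Xi^i:=e+|u^i|+|y|,\qquad \Psi:=\max_i E\big[(\Xi^i)^2\sqrt{\log\Xi^i}\big].
\]

\subsection{Vector form}\label{ss:vec}

Let $\omega^i_0$ and $\omega^i_{t+1}$ be the centered versions of $x^i_0$ and $w^i_t$, and let $\omega:=(\omega^1,\dots,\omega^N)$. Put $\cc Y_t:=\sigma(y_{<t})$ and $\cc F^i_t:=\sigma(\omega^i_{\le t},y_{<t})$. Choosing a strategy amounts to choosing each $u^i_t$ as a function of $(\omega^i_{\le t},y_{<t})$. Eliminating the states makes $c^i$ a quadratic polynomial $c(u^i,\omega^i,y)$, and gives
\begin{equation}\label{eq:vec}
\tfrac12\nabla_uc=\cc Ru^i+\cc P\omega^i+\cc Ky+\pi,\qquad y=\cc H\bar u+\cc G\bar\omega+\eta .
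\end{equation}
Here $\cc R\succ0$, the vector $\pi$ is constant, $\cc H$ and $\cc G$ are block lower triangular, and $\cc H_{tt}=E^1_t$. The Gaussian vector $\eta$ is independent of $\omega$. Since $\eta_t$ is $\xi_t$ plus a function of $(x^0_0,w^0_{<t},\xi_{<t})$, we can write $\eta=E[\eta]+\cc L\varepsilon$ with $\varepsilon$ standard Gaussian and $\cc L$ lower triangular and invertible. None of these coefficients depends on $N$.

Under any joint strategy, and for fixed $\omega$, the difference $y_t-\eta_t$ is a function of $y_{<t}$. Hence $\sigma(\omega,y_{<t})=\sigma(\omega,\varepsilon_{<t})$, and the density of $y$ given $\omega$ is a fixed constant times
\begin{equation}\label{eq:dens}
\exp(-|\varepsilon|^2/2),\qquad \varepsilon=\cc L^{-1}\big(y-\cc H\bar u(\omega,y)-\cc G\bar\omega-E[\eta]\big).
\end{equation}

\begin{assum}\label{as:2}
For every $k$, the matrix $(\cc R+\cc K\cc H)_{\ge k,\ge k}$ is invertible.
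\end{assum}

This says that the homogeneous price-taking equations started at any time $k$ have only the zero solution. It is therefore the unique solvability condition of \cite[Assumption~3.1.1]{AY2}. The next lemma restates the argument of \cite[Theorem~3.1.2]{AY2} with an estimate.

\begin{lem}\label{lem:lin}
Let all blocks $\cc M_{\ge k,\ge k}$ of a matrix $\cc M$ be invertible, let $(\cc F_t)$ be a filtration, and let $r$ be an integrable random vector. There is a unique integrable adapted $v$ with $E[(\cc Mv-r)_t|\cc F_t]=0$ for all $t$. Each $v_t$ is a fixed linear function of $(E[r|\cc F_k])_{k\le t}$, and
\[
\|v\|_q\le C\sum_t\|E[r_t|\cc F_t]\|_q,\qquad q=1,2,
\]
where $C$ depends only on $\cc M$.
\end{lem}

\begin{proof}
For any solution, $v^{(k)}:=E[v_{\ge k}|\cc F_k]$ satisfies
\[
\cc M_{\ge k,\ge k}v^{(k)}=E[r_{\ge k}|\cc F_k]-\cc M_{\ge k,<k}v_{<k}.
\]
Induction on $k$ gives uniqueness, the form of $v$, and the bound. For existence, define $v^{(k)}$ by this equation and let $v_k$ be its first block. Invertibility gives $E[v^{(k+1)}|\cc F_k]=v^{(k)}_{>k}$, so $v^{(k)}=E[v_{\ge k}|\cc F_k]$, as required.
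\end{proof}

By the lemma there is a block lower triangular $\Lambda$ with $E[(\cc R\Lambda\omega^i+\cc P\omega^i)_t|\omega^i_{\le t}]=0$. The same identity holds given $\cc F^i_t$, because $\omega^i_{>t}$ is independent of $\cc F^i_t$. For a square integrable joint strategy, let $m$ be the $(\cc Y_t)$-adapted solution of
\begin{equation}\label{eq:m}
E[(\cc Rm+\cc Ky+\pi)_t|\cc Y_t]=0,\qquad t<T,
\end{equation}
and put $\delta^i:=u^i-\Lambda\omega^i-m$. Then
\begin{equation}\label{eq:chi}
y=\cc Hm+\eta+\chi,\qquad \chi:=(\cc G+\cc H\Lambda)\bar\omega+\cc H\bar\delta .
\end{equation}
A DM who regards $y$ as independent of $\omega^i$ has a strictly convex problem, whose first-order condition is solved by $\Lambda\omega^i+m$. So an SEBEU is characterized by $\delta^i=0$ for all $i$. In that case $\eta+\chi$ is exogenous and generates the same filtration as $y$. Under Assumption~\ref{as:2}, Lemma~\ref{lem:lin} applied to \eqref{eq:m}--\eqref{eq:chi} shows that there is a unique SEBEU outcome $(u^{i*},y^*)$, and that its second moments are bounded uniformly in $N$.

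\section{Nash equilibria of large linear quadratic games}

\subsection{A three-stage game}\label{ss:three}

Let $\mathbb G^*$ be the model with $T=3$, scalar decisions, and
\begin{align*}
x^i_1&=u^i_0,& x^i_2&=4x^i_1-3u^i_1,& x^i_3&=(u^i_2-2y_{2,1},\ 2y_{2,2}),\\
x^0_1&=12\bar u_0,& x^0_2&=x^0_1-5\bar u_1,\\
y_0&=\xi_0,& y_1&=\bar u_1+\xi_1,& y_2&=(x^0_2,\ \bar u_2)+\xi_2 .
\end{align*}
The $x^i_0$ and $\xi_t$ are standard Gaussian, and $c^i=\sum_{t\le3}|x^i_t|^2+\sum_{t\le2}|u^i_t|^2$. Fix a scale $M>0$ and write $(u^i_0,u^i_1,u^i_2)=M(f^i,a^i,g^i)$. Then
\begin{equation}\label{eq:cost}
E[c^i]=9+M^2E\big[\ell(f^i,a^i)+(g^i)^2+(g^i-2H)^2+4\bar g^2\big],
\end{equation}
where
\[
\ell(f,a):=18f^2-24fa+10a^2,\qquad H:=12\bar f-5\bar a .
\]
Thus each DM takes a hidden decision $f$, then a decision $a$ whose average is observed in noise, and finally guesses $H$. Everyone suffers when the average guess is large.

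The matrix $\cc R+\cc K\cc H$ has rows $(18,-12,0)$, $(-12,10,0)$, $(-24,10,2)$, so Assumption~\ref{as:2} holds. A price-taker chooses $f=a=0$ under any belief, and the SEBEU is $u\equiv0$. Its cost is $9$, the least possible by \eqref{eq:cost}, so it is also a Nash equilibrium.

The idea of our construction is to let two types of DM choose very different $f$ and almost the same $a$. The coarse position of $y_1$ then reveals only how many DMs are in this pool. Its fine position is weak evidence about the pool's composition, and hence about $H$. A deviation in $a$ moves $y_1$ by an amount of order $M/N$. If it does not imitate a change in the size of the pool, the others take it as strong evidence about the composition, and the average guess becomes large.

\emph{Candidate strategies.} Let $\theta=(p,q,d,\lambda,v,w)$ range over a small closed ball $\Theta$ centered at
\[
\theta^*:=(1/3,\ 1/2,\ 6,\ 1/80,\ 90,\ -30).
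\]
By quantizing $x^i_0$, DM$^i$ draws a private \emph{type} $\tau^i\in\{1,0,-1\}$ with probabilities $p,1-2p,p$. By quantizing $y_0$, the DMs draw a public \emph{regime} $\nu\in\{+,-,0\}$ with probabilities $q/2,q/2,1-q$. The regime becomes known after $f$ is chosen. A \emph{plan} $z=(f,a_+,a_-,a_0)$ specifies $f$ and the value of $a$ in each regime. With $\sigma:=N/M$ and $\kappa:=\lambda N^2$, the three types use the plans
\begin{align*}
z_1&=(\varphi,\ 12,\ b+\sigma^2\kappa,\ d),\\
z_0&=(0,\ -b+\sigma^2\kappa,\ b-\sigma^2\kappa,\ 0),\\
z_{-1}&=(-\varphi,\ -b-\sigma^2\kappa,\ -12,\ -d).
\end{align*}
To define $\varphi$ and $b$, let $h_1:=12\varphi-60$, $h_0:=5b$, $h_{-1}:=5b-12\varphi$. These are the values of $12f-5a_+$ at $\sigma=0$. Put
\[
\mu(\beta):=\frac{(1-2p)e^{\beta}h_0+pe^{-\beta}h_{-1}}{(1-2p)e^{\beta}+pe^{-\beta}},
\]
and let $\varphi,b$ solve the linear equations
\begin{equation}\label{eq:fine}
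h_1=\frac w{N^2}-\frac{(1-p)v}N,\qquad \mu(0)=\frac w{N^2}+\frac{pv}N .
\end{equation}
As $N\to\infty$, we have $\varphi\to5$ and $b\to12p/(1-p)$.

At the last stage everyone knows $S:=Ny_1/M=\sum_ja^j+\sigma\xi_1$. The guess $g_\nu(\tau,S)$ is defined by the first-order condition
\begin{equation}\label{eq:g}
g_\nu(\tau,S)=E\Big[H-\frac2{N^2}\sum_jg_\nu(\tau^j,S)\,\Big|\,\tau^i=\tau,\nu,S\Big],
\end{equation}
with the posterior computed from the plans above. For $N\ge4$ and each $(\nu,S)$, the right side is a contraction in the three unknowns. The solution is unique, smooth in $S$, and bounded by twice the largest value of $|H|$.

Suppose the others use these strategies, while DM$^i$ chooses any $(f,a)$ in regime $\nu$ and then guesses optimally. Let $G:=N^{-1}\sum_{j\ne i}g_\nu(\tau^j,S)$. Completing the square, the last three terms in \eqref{eq:cost} have expectation
\begin{equation}\label{eq:W}
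W_\nu(f,a)=4E[H^2+G^2]-\frac{2N^2}{N^2+2}E\Big[\big(E[H-2G/N\,|\,S]\big)^2\Big]\ge0 .
\end{equation}
The normalized cost of a plan is therefore
\[
J(z):=\sum_\nu P[\nu]\big(\ell(f,a_\nu)+W_\nu(f,a_\nu)\big).
\]
Given the regime, $x^i_0$ and $y_0$ are independent of the others' types and of later noise. Hence the candidate is a Nash equilibrium if $z_1,z_0,z_{-1}$ all minimize $J$ over $\mathbb R^4$. By reflection, $W_-(f,a)=W_+(-f,-a)$ and $W_0$ is even. The estimates we need are proved in the Appendix.

\begin{lem}\label{lem:W}
There are $\sigma_N\in(0,N^{-3}]$ such that the following hold as $N\to\infty$, uniformly in $\sigma\in(0,\sigma_N]$.
\begin{itemize}
\item[(i)] Uniformly in $\theta\in\Theta$, at the decisions prescribed by $z_\tau$, all $W_\nu$, all $\partial_fW_\nu$, and $\partial_aW_0$ tend to zero, while
\[
\partial_aW_+=\gamma\lambda\big(w+(1_{\{\tau\ne1\}}-1+2p)v+h_\tau\big)+o(1),\qquad \gamma:=\frac{960p(1-2p)}{1-p}.
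\]
\item[(ii)] If also $\theta\to\theta^*$, then for $a^\circ\in\{12,-b\}$ the function $W_+(f,a^\circ+\beta/\kappa)$ tends to $1600\tanh^2\beta$ in $C^2$ on $\{|f|\le10,\ |\beta|\le1\}$. Moreover, $W_0\to0$ in $C^2$ on $\{|f|\le10,\ |a-d\tau|\le1\}$ for each $\tau$.
\item[(iii)] If also $\theta\to\theta^*$, then uniformly in $f$ and $|a|\le100$,
\[
W_+(f,a)\ge1200\tanh^2\big(\kappa\,\mathrm{dist}(a,-b+(12+b)\mathbb Z)\big)-o(1).
\]
\end{itemize}
\end{lem}

\begin{thm}\label{thm:main}
The game $\mathbb G^*$ has the unique SEBEU $u\equiv0$, with cost $9$. There is $N_0$, and for each $N\ge N_0$ there is $M_0(N)$, such that for every $M\ge M_0(N)$ the game has a symmetric Nash equilibrium in pure strategies with
\[
170M^2\le E[c^i]-9\le190M^2 .
\]
In this equilibrium $|u^i_t|\le100M$ for all $t$, $P[|u^i_0|\ge4M]\ge1/2$, and $E[y_1^2]\ge M^2/N$.
\end{thm}

\begin{proof}
Take $M_0(N):=N/\sigma_N$. All limits below are uniform in $\sigma\le\sigma_N$.

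We first choose $\theta$ so that the three plans are critical points of $J$ with equal values. The map $(f,a_+,a_-,a_0)\mapsto-(f,a_-,a_+,a_0)$ preserves $J$, exchanges $z_1$ and $z_{-1}$, and fixes $z_0$. So it suffices to solve the six equations
\begin{gather*}
\partial_{a_0}J(z_1)=0,\qquad \partial_fJ(z_1)=0,\qquad J(z_1)-J(z_0)=0,\\
\partial_{a_+}J(z_\tau)=0,\qquad \tau=1,0,-1 .
\end{gather*}
Divide each derivative in $a_\nu$ by $P[\nu]$, and write the system as $\Gamma_{N,\sigma}(\theta)=0$. The map $\Gamma_{N,\sigma}$ is continuous. By Lemma~\ref{lem:W}(i), it converges uniformly on $\Theta$ to
\[
\Gamma(\theta)=\begin{bmatrix}
20d-120\\
180-12q(12+b)-24(1-q)d\\
450-5qb^2-60qb+(1-q)(10d^2-120d)\\
120+\gamma\lambda(w-(1-2p)v)\\
-20b+\gamma\lambda(w+2pv+5b)\\
120-20b+\gamma\lambda(w+2pv+5b-60)
\end{bmatrix},\qquad b=\frac{12p}{1-p}.
\]
At $\theta^*$ we have $b=6$ and $\gamma\lambda=2$, and substitution gives $\Gamma(\theta^*)=0$. In the local coordinates $d$, $(q,b)$, $(\lambda,\lambda v,\lambda w)$, the Jacobian at $\theta^*$ is block triangular with diagonal blocks
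\[
20,\qquad \begin{bmatrix}-72&-6\\-180&-60\end{bmatrix},\qquad
160\begin{bmatrix}0&-1/3&1\\30&2/3&1\\-30&2/3&1\end{bmatrix}.
\]
All three are invertible. Hence $\theta\mapsto\theta-D\Gamma(\theta^*)^{-1}\Gamma_{N,\sigma}(\theta)$ maps any sufficiently small closed ball around $\theta^*$ into itself once $N$ is large. Brouwer's theorem gives exact zeros $\theta_{N,\sigma}\to\theta^*$, which we use from now on.

Next we show that each $z_\tau$ is a local minimizer. Replace $a_+$ and $a_-$ by the affine coordinates $\beta_\pm:=\kappa(a_\pm-a^\circ_\pm)$, where $a^\circ_\pm$ are the entries of $z_\tau$ without the terms $\sigma^2\kappa$. The quadratic part $\sum_\nu P[\nu]\ell(f,a_\nu)$ of $J$ tends to
\[
L(z):=5\Big(a_0-\frac65f\Big)^2+\frac{54}5\Big(f-\frac5{18}(a_++a_-)\Big)^2+\frac53\big(a_+^2-a_+a_-+a_-^2\big).
\]
By Lemma~\ref{lem:W}(ii), in the coordinates $(f,\beta_+,\beta_-,a_0)$,
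\[
J=L(f,a^\circ_+,a^\circ_-,a_0)+400(\tanh^2\beta_++\tanh^2\beta_-)+o(1)
\]
in $C^2$ near $z_\tau$. The Hessian of the right side is positive definite at $\beta_\pm=0$, and $z_\tau$ has $|\beta_\pm|\le\sigma^2\kappa^2\to0$. So for large $N$, the function $J$ is strictly convex on a ball around $z_\tau$ whose radius in these coordinates does not depend on $N$ or $\sigma$. The critical point $z_\tau$ is its only minimizer there.

It remains to exclude distant plans. On the lattice $(a_+,a_-)\in(-6,6)+18\mathbb Z^2$, the last term of $L$ has minimum $180$, attained exactly at $(12,6)$, $(-6,6)$ and $(-6,-12)$. Indeed, a value of at most $180$ forces $|a_\pm|\le12$, and the only other candidate, $(12,-12)$, gives $720$. So the only plans over this lattice with $L\le180$ are
\begin{equation}\label{eq:three}
(5,12,6,6),\qquad(0,-6,6,0),\qquad(-5,-6,-12,-6).
\end{equation}
These are the limits of $z_1,z_0,z_{-1}$, and $J(z_\tau)\to180$.

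The function $J$ is continuous and coercive. Suppose that, along a sequence $N\to\infty$, it has a global minimizer $z$ other than the three plans. Since $J(z)\le180+o(1)$ and $\ell(f,a)\ge2f^2+a^2$, all entries of $z$ are at most $100$ in absolute value. Let $r_\pm$ be the distance from $\pm a_\pm$ to $-b+(12+b)\mathbb Z$. Lemma~\ref{lem:W}(iii) gives
\begin{equation}\label{eq:glob}
L(z)+300\tanh^2(\kappa r_+)+300\tanh^2(\kappa r_-)\le180+o(1).
\end{equation}
As $300>180$, the numbers $\kappa r_\pm$ are bounded, so $r_\pm\to0$. Along a subsequence, $z$ then converges to one of the plans \eqref{eq:three}. Now $L(z)\to180$, and \eqref{eq:glob} forces $\kappa r_\pm\to0$. Thus $z$ eventually lies in one of the three balls of strict convexity, a contradiction.

So the three plans minimize $J$, and the candidate is a Nash equilibrium. The stated bounds follow from $J(z_\tau)\to180$, the limits \eqref{eq:three}, the bound on $g_\nu$, and the independence of the types.
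\end{proof}

By \eqref{eq:dens}, every public history has positive density. These equilibria therefore do not rest on threats after public events of probability zero.

\subsection{A finite-horizon folk theorem}

Given a model $\mathbb G$ with horizon $T$, let $\mathbb G\oplus\mathbb G^*$ be the model with horizon $T+3$ in which $\mathbb G$ is followed by an independent copy of $\mathbb G^*$ and the costs are added. The initial states of $\mathbb G^*$ arrive as new coordinates of $w^i_{T-1}$. We also add to $y_{T-1}$ one coordinate of independent standard Gaussian noise, to serve as a public lottery. The combined model satisfies Assumption~\ref{as:1}. It satisfies Assumption~\ref{as:2} if $\mathbb G$ does, and its SEBEU is then that of $\mathbb G$ followed by zeros. For price-takers the added stages change nothing.

\begin{thm}\label{thm:folk}
Suppose that in $\mathbb G$ the variables $x^i_0,w^i_t$ $(i\ge1)$ are deterministic and each $E^1_t$ has full column rank. Let $u^\circ=(u^\circ_t)_{t<T}$ be any deterministic sequence of decisions. There are $N_1$ and $C$ such that, for every $N\ge N_1$ and every $\epsilon>0$, the game $\mathbb G\oplus\mathbb G^*$ has a symmetric Nash equilibrium in pure strategies, with finite moments of all orders, in which
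\begin{itemize}
\item[(i)] every DM plays exactly $u^\circ$ in the first $T$ stages;
\item[(ii)] $E[|u^i_{\ge T}|^2]\le\epsilon$, and the cost is within $\epsilon$ of the cost when everyone plays $u^\circ$ followed by zeros;
\item[(iii)] $\Psi\le CN$.
\end{itemize}
\end{thm}

\begin{proof}
We first show that any measurable penalty $\Pi\ge0$, depending on the environment variables of $\mathbb G$, can be imposed. For each integer $M\ge M_0(N)$, fix an equilibrium from Theorem~\ref{thm:main}, and call its cost $9+V_M$. At time $T$, let $M$ be the least integer not below $\max\{3,M_0(N),\sqrt\Pi\}$. Using the lottery, the DMs play that equilibrium with probability $\Pi/V_M\le1$, and play zero otherwise. Both are Nash equilibria of $\mathbb G^*$, whose primitive variables are new. Whatever a DM did earlier, its least expected cost in the last three stages is therefore $9+\Pi$, attained by conforming. It remains to make $u^\circ$ an equilibrium of $\mathbb G$ with costs $c^i+\Pi$.

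We use the vector form of $\mathbb G$, in which $\omega=0$. Put $\cc M:=\cc L^{-1}\cc H$ and $\hat\varepsilon:=\cc L^{-1}(y-\cc Hu^\circ-E[\eta])$. If DM$^i$ plays $u^\circ+v$ and the others play $u^\circ$, then
\[
\hat\varepsilon=\varepsilon+\cc Mv/N,\qquad c^i=c_0(\varepsilon)+v'\alpha(\varepsilon)+v'(\cc R+\cc O(1/N))v ,
\]
where $\alpha$ is affine with coefficients bounded in $N$, and $v_t$ is a function of $\varepsilon_{<t}$. For large $N$, a deviation that is not square integrable has infinite cost and can be ignored.

For $r\ge1$ and a standard Gaussian scalar $Z$, let
\[
\psi(x):=\frac{(x-r)_+}{P[Z>r]},\qquad \psi_0:=E[\psi(Z)]\le\frac1r .
\]
The function $x\mapsto E[\psi(Z+x)]$ is convex with slope one at zero, so it is at least $\psi_0+x$. Let $\rho$ be an affine map, chosen below, whose block $\rho_t$ depends only on blocks before $t$. Denote its linear part by $\cc D$. Summing over the $n$ scalar coordinates of $\hat\varepsilon$, with $\rho=\rho(\hat\varepsilon)$, define
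\[
\Pi:=N\sum_{k=1}^n\Big(|\rho_k|\,\psi\big(\mathrm{sgn}(\rho_k)\hat\varepsilon_k\big)+\psi_0(1+\rho_k^2-|\rho_k|)\Big)\ge0 .
\]
Since $\rho_k(\hat\varepsilon)$ and $(\cc Mv)_k$ are jointly independent of $\varepsilon_k$,
\[
E[\Pi]\ge E\big[\rho(\hat\varepsilon)'\cc Mv+N\psi_0(n+|\rho(\hat\varepsilon)|^2)\big],
\]
with equality at $v=0$. Substitute $\rho(\hat\varepsilon)=\rho(\varepsilon)+\cc D\cc Mv/N$. The deviation raises $E[c^i+\Pi]$ by at least
\begin{equation}\label{eq:gain}
E\big[v'\big(\alpha(\varepsilon)+\cc M'(I+2\psi_0\cc D')\rho(\varepsilon)\big)\big]
+E\big[v'\big(\cc R+\cc O(1/N)+\cc M'\cc D\cc M/N\big)v\big].
\end{equation}
We choose $\rho$ so that
\[
E\big[\big(\alpha(\varepsilon)+\cc M'(I+2\psi_0\cc D')\rho(\varepsilon)\big)_t\,\big|\,\varepsilon_{<t}\big]=0,\qquad t<T .
\]
Equation $t$ contains $\rho_t$ only in the term $\cc M_{tt}'\rho_t$, and otherwise involves only $\alpha$ and the maps $\rho_l$ with $l>t$. The matrix $\cc M_{tt}'$ is onto. Backward recursion therefore gives an affine solution, with coefficients bounded uniformly in $N$ and $r$. The first term of \eqref{eq:gain} then vanishes, and the second is nonnegative for $N\ge N_1$, where $N_1$ does not depend on $r$. So we have a Nash equilibrium satisfying (i).

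In equilibrium, $\Pi\le CN(1+|\varepsilon|^2)/P[Z>r]$, so all moments are finite. Also $E[\Pi]\le CN/r$ and $E[|u^i_{\ge T}|^2]\le CE[M^2\Pi/V_M]\le CE[\Pi]$, which gives (ii) for large $r$.

For $r$ large depending on $N$, the same pointwise bound on $\Pi$ gives $\sqrt{\log M}\le r+|\varepsilon|$. Since $E[Z\psi(Z)]=1$ and $\rho_k$ does not depend on $\varepsilon_k$, we have $E[\Pi|\varepsilon|]\le CN$. Finally, $\Xi^i$ is at most $C$ times one plus the norm of the Gaussian noise, with an extra $CM$ when the lottery selects the costly equilibrium. Hence
\[
\Psi\le C+CE\big[\Pi\sqrt{\log M}\big]\le C+CE[\Pi(r+|\varepsilon|)]\le CN .\qedhere
\]
\end{proof}

\subsection{Convergence under a tail condition}

We return to the general model, with private shocks allowed. A rational DM differs from a price-taker in two ways. It knows that its private variables carry information about $y$, and it knows that its decisions change the law of $y$. The first effect is controlled by second moments. The second is where the logarithm enters.

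\begin{lem}\label{lem:info}
Consider a square integrable joint strategy and a square integrable function $X$ of $y$. For all $i$ and $t$,
\begin{align*}
\|E[X|\cc F^i_t]-E[X|\cc Y_t]\|_1&\le C\|X\|_2\|\Xi^i\|_2/N,\\
\|E[\omega^i|\cc Y_t]\|_1&\le C\|\Xi^i\|_2/N .
\end{align*}
\end{lem}

\begin{proof}
Let $P$ be the law of $(\omega,y)$. Let $P_0$ be the law obtained by deleting the terms of DM$^i$ from $\bar u$ and $\bar\omega$ in \eqref{eq:vec}, keeping the other maps $u^j(\omega^j,y)$. Under $P_0$, the variables $\omega^i$ and $y$ are independent. With $\Delta:=\cc L^{-1}(\cc Hu^i+\cc G\omega^i)/N$, formula \eqref{eq:dens} gives
\[
\log(dP/dP_0)=\varepsilon'\Delta+|\Delta|^2/2 .
\]
Each $\Delta_t$ is a function of $(\omega,\varepsilon_{<t})$, so $E[\varepsilon'\Delta]=0$. The mutual information $\cc I$ between $\omega^i$ and $y$ is at most the relative entropy of $P$ with respect to $P_0$. Thus $\cc I\le C\|\Xi^i\|_2^2/N^2$.

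Let $Q$ be the product of the laws of $\omega^i$ and $y$ under $P$. Relative entropy dominates squared Hellinger distance, so the Cauchy--Schwarz inequality gives, for any function $F$ of $(\omega^i,y)$,
\[
|E_P[F]-E_Q[F]|\le\sqrt{\cc I}\,\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big).
\]
Apply this to $F=v'(X-E[X|\cc Y_t])$ with $v$ measurable for $\cc F^i_t$, and to $F=v'\omega^i$ with $v$ measurable for $\cc Y_t$. In both cases $E_Q[F]=0$. Taking the supremum over $|v|\le1$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:conv}
Under Assumptions~\ref{as:1} and \ref{as:2}, there is a constant $C$, depending only on the model, with the following property. For any $N$, consider a Nash equilibrium whose decisions have a finite moment of some order greater than two. When it and the SEBEU are driven by the same primitive variables,
\[
\max_iE|u^i-u^{i*}|+E|y-y^*|\le C\,\frac{\Psi}N .
\]
\end{thm}

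\begin{proof}
Let $v=v(\omega^i,y)$ be $(\cc F^i_t)$-adapted with $|v_t|\le1$. For real $s$, let DM$^i$ replace its map $u^i(\omega^i,y)$ by $u^i+sv$. With $\Delta:=\cc L^{-1}\cc Hv/N$, formula \eqref{eq:dens} expresses the new cost as an expectation under the equilibrium law:
\[
E\big[c(u^i+sv,\omega^i,y)\exp(s\varepsilon'\Delta-s^2|\Delta|^2/2)\big].
\]
Since $\Delta$ is bounded, the moment hypothesis and H\"older's inequality show that this is finite and can be differentiated under the expectation. Its derivative at $s=0$ must vanish, so
\[
2E[v'(\cc Ru^i+\cc P\omega^i+\cc Ky+\pi)]=-E[c^i\varepsilon'\Delta].
\]
We have $|c^i|\le C((\Xi^i)^2+|\omega^i|^2)$. For $x\ge e$, separating the cases $|\varepsilon|\le4\sqrt{\log x}$ and $|\varepsilon|>4\sqrt{\log x}$ gives
\[
x^2|\varepsilon|\le4x^2\sqrt{\log x}+|\varepsilon|e^{|\varepsilon|^2/8}.
\]
Hence $E[|c^i||\varepsilon|]\le C\Psi$. Taking the supremum over $v$,
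\begin{equation}\label{eq:foc}
\|E[(\cc Ru^i+\cc P\omega^i+\cc Ky+\pi)_t|\cc F^i_t]\|_1\le C\Psi/N .
\end{equation}

Let $m,\delta^i,\chi$ be as in Subsection~\ref{ss:vec}, and put $X:=\cc Rm+\cc Ky+\pi$. This is a function of $y$ with $E[X_t|\cc Y_t]=0$, and $\|X\|_2\le C\sqrt\Psi$ by Lemma~\ref{lem:lin}. The conditional expectation in \eqref{eq:foc} equals $E[(\cc R\delta^i+X)_t|\cc F^i_t]$. By Lemma~\ref{lem:info}, the term $X$ contributes at most $C\Psi/N$. Lemma~\ref{lem:lin}, followed by the second bound of Lemma~\ref{lem:info}, now gives
\begin{equation}\label{eq:small}
\|\delta^i\|_1\le C\Psi/N,\qquad \|E[\chi|\cc Y_t]\|_1\le C\Psi/N .
\end{equation}

It remains to identify $m$. Apply Lemma~\ref{lem:lin} with the filtration $\sigma(\eta_{<t})$. As $\eta$ is Gaussian, we obtain an affine map $F$, independent of $N$, whose block $F_t$ depends only on blocks before $t$, and such that
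\[
U(x):=(\cc R+\cc K\cc H)F(x)+\cc Kx+\pi
\]
satisfies $E[U_t(\eta)|\eta_{<t}]=0$. Since $\omega$ is independent of $\eta$ and $\cc Y_t\subset\sigma(\omega,\eta_{<t})$, also $E[U_t(\eta)|\cc Y_t]=0$. The process $F(\eta+\chi)=F(y-\cc Hm)$ is $(\cc Y_t)$-adapted, and \eqref{eq:m}--\eqref{eq:chi} give
\[
E\big[\big((\cc R+\cc K\cc H)(m-F(\eta+\chi))\big)_t\big|\cc Y_t\big]=-E[U_t(\eta+\chi)-U_t(\eta)|\cc Y_t].
\]
The right side is a fixed linear function of $E[\chi|\cc Y_t]$. By Lemma~\ref{lem:lin} and both bounds in \eqref{eq:small},
\[
\big\|m-F\big(\eta+(\cc G+\cc H\Lambda)\bar\omega\big)\big\|_1\le C\Psi/N .
\]
The same argument applies to the process $m^*$ of the SEBEU, where $\delta^i=0$ and the second moments are bounded, and gives the bound $C/N$. Thus $\|m-m^*\|_1\le C\Psi/N$. The theorem follows from $u^i-u^{i*}=m-m^*+\delta^i$ and $y-y^*=\cc H(\bar u-\bar u^*)$.
\end{proof}

The moment of order greater than two is used only to justify a differentiation, and its size does not enter the bound. Among such equilibria, $\Psi=o(N)$ implies convergence to the SEBEU, and bounded $\Psi$ gives the rate $1/N$.

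\section{An Example}

Let $\mathbb G$ be a Cournot market repeated $T\ge1$ times. The states are zero, firm $i$ produces $u^i_t$, the price is $-y_t$, and
\[
y_t=\bar u_t+\xi_t,\qquad c^i=\sum_{t<T}\big((u^i_t)^2+2y_tu^i_t\big),
\]
where $\xi_t$ has mean $-6$ and variance one. Here $\cc R+\cc K\cc H=2I$. At the SEBEU each firm produces $3$ and earns $9$ per stage. A cartel would have each firm produce $2$ and earn $12$. The combined game $\mathbb G\oplus\mathbb G^*$ satisfies the hypotheses of Theorem~\ref{thm:conv}, and its unique SEBEU is still competitive.

\begin{cor}\label{cor:sharp}
Let $\varrho:[e,\infty)\to[0,\infty)$ be nondecreasing with $\varrho(x)=o(\sqrt{\log x})$. For all large $N$, this game $\mathbb G\oplus\mathbb G^*$ has a symmetric pure Nash equilibrium with finite moments of all orders, in which every firm produces exactly $2$ in each market stage. These equilibria can be chosen so that the cost of the last three stages tends to its SEBEU value, and
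\[
\Psi\le CN,\qquad \sup_NE\big[(\Xi^i)^2\varrho(\Xi^i)\big]<\infty .
\]
\end{cor}

\begin{proof}
Choose $K_N\ge N$ with $\varrho(x)\le N^{-1}\sqrt{\log x}+K_N$ for all $x$, and apply Theorem~\ref{thm:folk} with $u^\circ_t=2$ and $\epsilon=1/K_N$. We have $\Xi^i\le X+Y$, where $X:=C(1+|\xi|)$ and $Y:=C(|u^i_{\ge T}|+|\bar u_{\ge T}|)$. Either $\Xi^i\le2X$ or $\Xi^i\le2Y$, so
\[
E\big[(\Xi^i)^2\varrho(\Xi^i)\big]\le E[4X^2\varrho(2X)]+\Psi/N+4K_NE[Y^2].
\]
Each term is bounded uniformly in $N$.
\end{proof}

These equilibria stay at distance at least one from the SEBEU while $\Psi/N$ is bounded, so Theorem~\ref{thm:conv} is attained up to a constant. A uniform bound on the $x^2\sqrt{\log x}$ moment forces convergence at rate $1/N$, whereas a uniform bound on the $x^2\varrho(x)$ moment does not force convergence at all. The case $\varrho\equiv1$ is that of uniformly bounded second moments.

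\section{Conclusion}

In LQG games, a large population, aggregate noise, a finite horizon and a unique SEBEU do not together force rational players to behave as price-takers. Among equilibria with a finite moment of order above two, a bound on the $x^2\sqrt{\log x}$ moment does, and the logarithmic factor is of the least possible order. Our counterexample is one specific game with noiseless individual dynamics. We do not know whether it persists under nondegenerate individual disturbances, or whether sufficiently weak coupling makes the tail condition automatic over a finite horizon.

\appendix
\section{Proof of Lemma~\ref{lem:W}}

We take $\Theta$ small and $N$ large, so that $b,d\in[5,7]$ and $\kappa\ge1$. We first let $\sigma\to0$ with $N$ fixed. These limits are uniform in $\theta\in\Theta$ and in the bounded ranges of $(f,a)$ considered. We then let $N\to\infty$ in the limiting expressions. The lemma follows by choosing $\sigma_N\le N^{-3}$ so small that the errors of the first step, in each quantity of the lemma, are at most $1/N$.

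\subsection{The limit $\sigma\to0$}

Consider regime $+$, and call the types $0$ and $-1$ \emph{pooled}. For a profile of types, let $k$ be the number of pooled DMs, let $D$ be the number of type $0$ minus the number of type $-1$, and let $S_k:=12(N-k)-bk$. The prescribed decisions sum to $S_k+\sigma^2\kappa D$. The posterior probability of the profile given $S$ is therefore proportional to its prior probability times
\begin{equation}\label{eq:post}
\exp\Big(-\frac{(S-S_k)^2}{2\sigma^2}+\kappa(S-S_k)D-\frac{\sigma^2\kappa^2D^2}2\Big).
\end{equation}
Let $P_{k,\beta}$ be the law under which $k$ uniformly chosen DMs are pooled, and their types are independent with odds $(1-2p)e^\beta:pe^{-\beta}$. Conditioned on $k$, the posterior converges to $P_{k,\beta}$ with $\beta=\kappa(S-S_k)$, together with its derivatives in $S$.

Under $P_{k,\beta}$ and at $\sigma=0$, we have $H=\hat H+N^{-1}\sum_jX^j$, where
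\[
\hat H:=h_1+\frac kN(\mu(\beta)-h_1),\qquad X^j:=(h_{\tau^j}-\mu(\beta))1_{\{\tau^j\ne1\}} .
\]
Moreover, $E[X^l|\tau^j]=0$ for $l\ne j$. Substitution shows that the solution of \eqref{eq:g} under this law, for the types of positive probability, is
\begin{equation}\label{eq:g0}
g^j=\frac N{N+2}\hat H+\frac N{N^2+2}X^j .
\end{equation}
The corresponding value of $G$ is
\begin{equation}\label{eq:G0}
G^0(k,\beta)=\frac{N-1}{N+2}\hat H+\frac1{N^2+2}\sum_{j\ne i}X^j .
\end{equation}
Below, $k'$ is the true number of pooled DMs other than DM$^i$.

\emph{Decisions near a prescribed value.} Let $|a-a^\circ|\le1$ with $a^\circ\in\{12,-b\}$, and let $k:=k'+1_{\{a^\circ=-b\}}$. Outside an event whose probability is exponentially small in $\sigma^{-2}$, we have $|S-S_k|\le2$. There, by \eqref{eq:post}, every other pool size has exponentially small posterior weight, and so do the first two derivatives of that weight. For all $S$, the first two derivatives of the conditional probabilities in \eqref{eq:g} are $\cc O(\sigma^{-4})$, and so are those of $g_+$ by the contraction property. Thus the exceptional event and the other pool sizes are negligible, also after two differentiations.

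Each type actually present among the other DMs has positive probability under $P_{k,\beta}$. Hence $G\to G^0(k,\kappa(a-a^\circ))$ in $L^2$, together with two derivatives in $a$. The true conditional law of the others' types given $S-a$ does not depend on $(f,a)$, and it converges in probability to their conditional law given $k'$. So $W_+$ converges in $C^2$ to the expression \eqref{eq:W} with $G^0$ in place of $G$ and with conditioning on $k'$.

In regime $0$, let $|a-d\tau|\le1$. By the same argument, the posterior concentrates on profiles whose types sum to $\tau+\sum_{j\ne i}\tau^j$. This sum determines the value of $H$ that the others infer. So $W_0$ converges in $C^2$ to \eqref{eq:W}, with conditioning on $\sum_{j\ne i}\tau^j$ and with $G$ replaced by
\begin{equation}\label{eq:G00}
\frac{N-1}{N+2}\cdot\frac{12\varphi-5d}N\Big(\tau+\sum_{j\ne i}\tau^j\Big),
\end{equation}
which does not depend on $(f,a)$.

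\emph{Arbitrary decisions.} Return to regime $+$ and let $|a|\le100$. The posterior log-odds of two pool sizes $k\ne l$ has derivative $\sigma^{-2}(S_k-S_l+\cc O(\sigma^2))$ in $S$. The set of $S$ at which some such log-odds lies in $[-\sigma^{-1/2},\sigma^{-1/2}]$ therefore has length $\cc O(\sigma^{3/2})$. The density of $S$ is at most $1/\sigma$, so this set has probability $\cc O(\sigma^{1/2})$. Outside it, a single pool size $k$ carries posterior probability $1-o(1)$. By \eqref{eq:post}, when $\sigma|\xi_1|\le1$ and $\sigma$ is small, $S_k$ is one of the two values nearest to $S$. In particular $|k-k'|\le10$.

On the event $10<k'<N-10$, all three types have positive probability under $P_{k,\beta}$. On this event, the contraction \eqref{eq:g} gives
\begin{equation}\label{eq:far}
G-G^0(k,\kappa(a-a^\circ))\to0\quad\text{in probability},
\end{equation}
where $a^\circ:=12-(12+b)(k-k')$ is a random point of $-b+(12+b)\mathbb Z$.

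\subsection{The limit $N\to\infty$}

In all the cases above, $H\to0$ in $L^2$ for bounded $(f,a)$. This follows from the law of large numbers, using \eqref{eq:fine} in regime $+$ and symmetry in regime $0$. The derivatives of $H$ in $(f,a)$ are constants of order $1/N$. The quantity \eqref{eq:G00} also tends to zero in $L^2$, which proves the claims on $W_0$ in (i) and (ii).

In regime $+$ we have $k/N\to1-p$ and $h_1\to0$. The second term of \eqref{eq:G0} is $\cc O(1/N)$, as are its first two derivatives in $\beta$. Therefore
\begin{equation}\label{eq:lim}
G^0(k,\beta)-(1-p)\mu(\beta)\to0
\end{equation}
in $L^2$, uniformly in $\beta$ and with two derivatives in $\beta$. If $\theta\to\theta^*$, then $(1-p)\mu(\beta)\to20\tanh\beta$ in the same sense. With \eqref{eq:W}, this proves (ii).

Jensen's inequality in \eqref{eq:W} gives
\[
W_+\ge(4-16/N^2)E[G^2]\ge3E[G^2],
\]
and $G$ does not depend on $f$. The event $10<k'<N-10$ has probability tending to one, and $|a-a^\circ|$ is at least the distance from $a$ to $-b+(12+b)\mathbb Z$. So \eqref{eq:far} and \eqref{eq:lim} prove (iii).

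For the rest of (i), let DM$^i$ follow $z_\tau$, so that $\beta=0$ in the limit $\sigma\to0$. Since $\mu(0)\to0$, \eqref{eq:lim} gives $W_+\to0$, and $\partial_fW_+=\cc O(1/N)$. Regime $-$ follows by reflection. The optimal guess is now the prescribed one, so the envelope theorem gives
\[
\partial_aW_+=8E[\bar g\,\partial_aG\,|\,\tau^i=\tau]+\cc O(1/N).
\]
Put $I:=1_{\{\tau\ne1\}}$, so that $k=k'+I$. By \eqref{eq:fine}, \eqref{eq:g0} and \eqref{eq:G0}, at $\sigma=0$,
\begin{align*}
N^2\bar g&=\frac N{N+2}\big(w+v(k-N(1-p))\big)+\frac{N^2}{N^2+2}\sum_jX^j,\\
N^{-2}\partial_aG&=\lambda\,\frac{d\mu}{d\beta}(0)\Big(\frac{N-1}{N+2}\cdot\frac kN-\frac{k-I}{N^2+2}\Big).
\end{align*}
Given $k$ and $\tau^i$, the $X^j$ with $j\ne i$ have mean zero, while $X^i=h_\tau+o(1)$. Since $k'$ is binomial with parameters $N-1$ and $1-p$,
\begin{align*}
E[k-N(1-p)]&=I-1+p,\\
E\big[(k-N(1-p))k/N\big]&\to(1-p)(I-1+2p).
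\end{align*}
Consequently,
\[
\partial_aW_+=8(1-p)\lambda\,\frac{d\mu}{d\beta}(0)\big(w+(I-1+2p)v+h_\tau\big)+o(1).
\]
Finally, $h_0-h_{-1}=12\varphi\to60$ gives $\frac{d\mu}{d\beta}(0)\to120p(1-2p)/(1-p)^2$. The prefactor thus tends to $\gamma\lambda$, which proves (i). \qed

\end{document}
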